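# Efficient Inference for Inverse Reinforcement Learning and Dynamic Discrete Choice Models without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents rarely take actions that are bad for them, so behavioral data often contain choice probabilities near zero. The efficiency theory of van der Laan, Bibaut and Kallus (2025) excludes such data. It assumes uniformly positive choice probabilities, two-sided bounds on the state and transition densities, and Gumbel shocks. We prove asymptotic linearity and efficiency for targets defined by Bellman recursions, allowing arbitrary transition kernels, square-integrable state weights, and shock laws that include logit, nested logit and probit. When the agent reoptimizes after an intervention, individual choice probabilities need no lower bound. Only the retained actions, taken together, must keep a fixed share of the choices. Root-$n$ inference is then governed by the counterfactual scale $\tau$ of the shocks. The critical scale is $2$ for logit, $2\lambda$ for nested logit with dissimilarity $\lambda$ when a nest is split, and $\sqrt{(m+2)/(m+1)}$ for independent probit when $m$ actions are removed. Minimax lower bounds show that these thresholds, and the required nuisance rates, are sharp.

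## 1 Introduction

Inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) use observed decisions to learn an agent's preferences and to predict the effect of interventions (Rust, 1987; Hotz and Miller, 1993). In many applications some decisions are nearly certain. A fleet manager almost never replaces a new engine, and a driver almost never steers off the road. Small choice probabilities are a consequence of the optimizing behavior that these models describe.

Van der Laan, Bibaut and Kallus (2025), henceforth VBK, developed efficient inference for such models with nonparametric rewards. They use the log behavior policy as a pseudo-reward, derive efficient influence functions (their Theorem 3), and prove that a one-step estimator is efficient (their Theorems 5 and 6). Their standing assumption bounds every choice probability and the transition density away from zero. It rules out rare actions, absorbing states and deterministic state variables. They leave non-Gumbel shocks for future work.

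The logarithm makes positivity look indispensable, since the reward of an action that is never observed cannot be learned. However, an agent who reoptimizes will still seldom choose a very poor action. What matters is how fast the counterfactual probability of an action vanishes with its observed probability. We turn this observation into an efficiency theorem and determine its limits.

### 1.1 Our contributions

1. We show that, for a broad class of shock laws, the derivative of the map from choice probabilities to rewards is no more singular than that of the logarithm (Lemma 2).

2. We obtain the efficient influence function, a second-order expansion and an efficient estimator without uniform positivity or density bounds (Theorems 1–3). Policy error is measured in Hellinger distance, so the rewards of rare actions need not be estimated consistently.

3. We compute the critical shock scales for reoptimizing agents (Theorem 4). For VBK's counterfactual softmax value at temperature $\tau$, efficiency holds without positivity if the nuisance errors are
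$$
o(n^{-1/4})\quad(\tau<1),\qquad o\{n^{-\tau/4}(\log n)^{-\tau/2}\}\quad(1\le\tau<2).\tag{1}
$$

4. We prove that the minimax risk for this value, given nuisance estimates of accuracy $\delta\ge n^{-1/2}$, has order $n^{-1/2}+\delta^2+\delta^{2/\tau}\log(e/\delta)$ (Theorem 5). Hence (1) is sharp, including the logarithm, and no estimator is uniformly root-$n$ consistent for $\tau\ge2$. We prove corresponding results for nested logit and probit.

VBK state their general theorem for an abstract functional whose linearization remainder is assumed negligible. We work with Bellman recursions, which include every policy value for which they derive an influence function, and we bound the remainder.

Sections 2 and 3 give the model and identification. Sections 4 and 5 develop the general theory, and Section 6 applies it to reoptimizing agents. Proofs are in the appendix.

### 1.2 Related work

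**Dynamic discrete choice and IRL.** Inversion of choice probabilities under general shocks is due to Hotz and Miller (1993); see also Norets and Takahashi (2013) and Chiong et al. (2016). Our estimator is VBK's one-step construction with a floor on the fitted policy. Hao et al. (2026) study reward transfer under bounded coverage ratios. In semi-discrete optimal transport, Kitagawa et al. (2019) use isoperimetry to bound the spectrum of a Jacobian analogous to ours. We use that idea to obtain entrywise bounds up to the boundary of the simplex.

**Inference under weak overlap.** Kennedy (2019) showed that interventions which multiply the odds of treatment need no positivity. A subsidy in a static binary logit model is such an intervention, and his result is the closest precedent for ours. Lai and Wager (2026) treat dynamic infinitesimal interventions. Here the tilt solves an unknown Bellman equation, the reward is latent, and the policy ratio may be unbounded. For fixed policies with observed outcomes, see Khan and Tamer (2010), Mehrabi and Wager (2024) and Dorn (2025).

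**Functional estimation.** The exponent $1/2$ is also critical for power sums of a discrete distribution (Jiao et al., 2015). Our lower bounds use the framework of Balakrishnan et al. (2023), in which only the accuracy of the nuisance estimates is known. Chernozhukov and Shi (2026) give higher-order corrections for entropy and Hotz–Miller functionals. Their gains rely on a working space that captures the first-stage error, which we do not assume.

## 2 Problem setup

### 2.1 MDP and observed data

The state space $\mathcal S$ is a measurable space, and the action set $\mathcal A$ has $J\ge2$ elements. We observe $n$ independent trajectories $O=(S_0,A_0,\dots,S_T)$ of fixed length. Their law $\mathbb P_0$ has behavior policy $\pi_0$ and an arbitrary transition kernel $k_0$. Put $\mathcal Pf(a,s)=\int f(s')\,k_0(ds'\mid a,s)$.

Let $P_0$ be the average over $t<T$ of the laws of $Z_t=(S_t,A_t,S_{t+1})$. We write $Z=(S,A,S')\sim P_0$, and $P_S$ for the law of $S$. Expectations under $\mathbb P_0$ and $P_0$ are $\mathbb E_0$ and $E_0$, and $\mathbb P_n$ is the sample average over trajectories. The open probability simplex on $\mathcal A$ is $\Delta$, and $p(B)=\sum_{a\in B}p_a$.

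### 2.2 Behavioral model

In each period the agent receives an independent vector $\varepsilon\in\mathbb R^J$ of additive utility shocks. Its law is known, with mean zero and a positive density. For nonempty $B\subseteq\mathcal A$ define
$$
G_B(u)=E\max_{a\in B}(u_a+\varepsilon_a),\qquad G=G_{\mathcal A}.
$$
With latent reward $r^\dagger$ and known discount factor $\gamma\in[0,1)$, the agent's value and policy satisfy
$$
V^\dagger=G(r^\dagger+\gamma\mathcal PV^\dagger),\qquad \pi_0=\nabla G(r^\dagger+\gamma\mathcal PV^\dagger).
$$
We assume that $\max_a r^\dagger(a,s)$ is bounded, and take $V^\dagger$ to be the unique bounded solution. Individual rewards may be arbitrarily negative. Throughout we impose the following condition on the shocks.

**(A1)** (*Regular shocks*) Each $G_B$ is $C^3$. For some $\ell\ge0$, with $w_0(x)=x\log^\ell(e/x)$, the following hold uniformly in $u$ and $B$.

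- (a) With $p=\nabla G(u)$, we have $1_B^\top\nabla^2G(u)1_B\gtrsim p(B)\wedge p(B^c)$.
- (b) For $a\in B$, every second or third partial derivative of $G_B$ involving $u_a$ is $O\{w_0(\partial_aG_B(u))\}$.

Part (a) says that the share of a set of actions responds to a subsidy at least a fixed fraction as strongly as in the logit model.

**Lemma 1** (Examples of regular shocks). *Condition (A1) holds in the following cases.*

1. *Nested logit with dissimilarity $\lambda\in(0,1]$, with $\ell=0$. Here $G=\log\sum_je^{I_j}$, where $I_j=\lambda\log\sum_{a\in\text{nest }j}e^{u_a/\lambda}$. Logit is the case $\lambda=1$.*
2. *Any positive log-concave $C^2$ density $f$ with $|\nabla f(x)|+|\nabla^2f(x)|\lesssim(1+|x|)^\ell f(x)$. This includes every nondegenerate Gaussian law.*

## 3 Identification

The map $\nabla G$ is a bijection from $\{u:G(u)=0\}$ onto $\Delta$ (Hotz and Miller, 1993; Norets and Takahashi, 2013). Call its inverse $\mathsf r$, and define the pseudo-reward $r_0(\cdot,s)=\mathsf r\{\pi_0(\cdot\mid s)\}$. For logit, $r_0=\log\pi_0$.

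Adding a constant to all utilities adds that constant to $G$. Therefore
$$
r_0=r^\dagger+\gamma\mathcal PV^\dagger-V^\dagger .
$$
As in VBK, replacing $r^\dagger$ by $r_0$ preserves optimal policies and policy-value differences. The next lemma controls the sensitivity of $\mathsf r$ at every point of the simplex.

**Lemma 2** (Stability of the inversion). *Let $p=\nabla G(u)$. If $\nabla^2G(u)z=x$ and $p^\top z=0$, then*
$$
|z_a|\lesssim\sum_b\frac{|x_b|}{p_a\vee p_b}.\tag{2}
$$
*Moreover, $\mathsf r$ is $C^2$ and $0\le-\mathsf r_a(p)\lesssim\log(e/p_a)$.*

## 4 Debiased inverse reinforcement learning without positivity

### 4.1 Statistical objective

Let $M(s,r,v)\in\mathbb R^d$ be a known measurable map. It is $C^2$ in $r\in\mathbb R^J$ and in $v=(v_a)_{a\in\mathcal A}$, where $v_a\in\mathbb R^d$. The target $\psi_0$ is defined by
$$
V_0(s)=M\{s,r_0(\cdot,s),v_0(\cdot,s)\},\qquad v_0=\mathcal PV_0,\qquad \psi_0=\mathbb E_0V_{0,d}(S_0).\tag{3}
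$$

Some targets need certain groups of actions to be chosen with non-negligible probability. Let $\mathcal B(s)$ be a known, possibly empty, list of such groups, and put
$$
\Delta_\eta(s)=\{p\in\Delta:\ p(B)\ge\eta\text{ for all }B\in\mathcal B(s)\}.
$$
We assume that $\pi_0(\cdot\mid s)\in\Delta_\eta(s)$ for all $s$ and some $\eta\in(0,1]$. VBK's positivity assumption is the case in which $\mathcal B(s)$ contains every singleton.

**(C1)** (*Recursion*) The coordinate $M_j$ depends on $v$ only through $(v_{a,i})_{a\in\mathcal A,\,i\le j}$, and $\sum_a|\partial M_j/\partial v_{a,j}|\le\bar\gamma<1$.

**(C2)** (*Sensitivity to rare actions*) There are $\beta\in(0,1]$ and $\kappa\ge0$ with the following property. For each $\eta>0$, uniformly over $s$, $p\in\Delta_\eta(s)$, $r=\mathsf r(p)$ and $v$ in a bounded set, $M$ is bounded, and every first or second partial derivative of $M$ involving $r_a$ or $v_a$ is $O\{w(p_a)\}$. Here $w(x)=x^\beta\log^\kappa(e/x)$.

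We call $(\beta,\kappa)$ the *order* of the target, and set
$$
\omega(x)=x^\beta\log^{\kappa+\ell}(e/x).
$$
The contraction theorem, applied one coordinate at a time, gives a unique bounded solution of (3).

Implicit constants may depend on $J$, $T$, $\eta$, the shock law, $M$, and any bounds stated in the hypotheses. They never depend on $n$ or $\inf\pi_0$.

### 4.2 Motivating examples

**Example 1** (Reoptimizing agent). An intervention restricts the menu to $\mathcal A^\star(s)$, multiplies the shocks by $\tau>0$, and adds a known bounded subsidy $g(a,s)$. Put
$$
G^\star(u)=\tau G_{\mathcal A^\star(s)}(u/\tau),\qquad u_a=r_a+g(a,s)+\gamma v_{a,1},\qquad p^\star=\nabla G^\star(u),
$$
$$
M_1=G^\star(u),\qquad M_2=\sum_ap_a^\star(r_a+\gamma v_{a,2}).
$$
We take $\mathcal B(s)=\{\mathcal A^\star(s)\}$, which imposes nothing if no action is removed. The first coordinate of $V_0$ is the change in welfare. The second is the counterfactual policy value. For logit shocks and $g=0$, it is VBK's Example 1b. Replacing $r_a$ in the second factor of $M_2$ by a known bounded outcome gives the discounted total of that outcome.

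**Example 2** (Fixed policies and normalized rewards). The value of a known policy $\pi$ has $M=\sum_a\pi(a\mid s)(r_a+\gamma v_a)$. It has order $(1,0)$ if $\mathcal B(s)$ contains the singletons in the support of $\pi(\cdot\mid s)$.

Under VBK's normalization $\nu r^\dagger=g$, take $M_1=\sum_a\nu(a\mid s)\{r_a-g(s)+\gamma v_{a,1}\}$. The normalized reward is $r_a+\gamma v_{a,1}-M_1$, and it can replace $r_a$ in later coordinates. When all singletons are listed, $r$ is bounded and all these maps have order $(1,0)$. Contrasts are obtained by stacking two recursions and appending their difference.

The listed groups cannot simply be omitted. Logit probabilities $e^{-x}$ and $e^{-2x}$ are indistinguishable as $x\to\infty$, while their pseudo-rewards differ by $x$. A policy forced to take such an action has no uniformly consistent value estimator.

### 4.3 Efficient influence functions

We reparameterize by log probabilities, setting
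$$
N(s,\xi,v)=M\{s,\mathsf r(\operatorname{softmax}\xi),v\}.
$$

**Lemma 3** (Reduction to log probabilities). *Under (C2), $N$ satisfies the bounds in (C2) with $\xi$ in place of $r$, $p=\operatorname{softmax}\xi$, and $\omega$ in place of $w$.*

Write $N^0_{\xi_a}(s)\in\mathbb R^d$ and $N^0_{v_a}(s)\in\mathbb R^{d\times d}$ for the derivatives at $(\log\pi_0,v_0)$. The linearized Bellman operator is
$$
\mathcal Lf(s)=\sum_aN^0_{v_a}(s)\,\mathcal Pf(a,s).
$$
It is triangular with contractions on the diagonal, so $I-\mathcal L$ is boundedly invertible on bounded functions.

**(C3)** (*State coverage*) There is $\rho_0\in L^2(P_S)^d$ such that $\mathbb E_0f_d(S_0)=E_0[\rho_0(S)^\top(I-\mathcal L)f(S)]$ for all bounded $f$.

For a fixed policy, $\rho_0$ is the discounted state-occupancy ratio.

If $k_0(\cdot\mid a,s)\le CP_S$, as under VBK's density bounds, then (C3) holds with bounded $\rho_0$. Indeed, $\mathcal L$ then maps $L^1(P_S)$ boundedly into bounded functions. Since $(I-\mathcal L)^{-1}=I+(I-\mathcal L)^{-1}\mathcal L$ and the law of $S_0$ is at most $TP_S$, the functional $f\mapsto\mathbb E_0\{(I-\mathcal L)^{-1}f\}_d(S_0)$ is bounded on $L^1(P_S)$.

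Define
$$
\Gamma_0(Z)=\frac{N^0_{\xi_A}(S)+N^0_{v_A}(S)\{V_0(S')-v_0(A,S)\}}{\pi_0(A\mid S)},\qquad
\phi_0(O)=V_{0,d}(S_0)+\frac1T\sum_{t<T}\rho_0(S_t)^\top\Gamma_0(Z_t).\tag{4}
$$
We define efficiency through submodels that multiply the initial law, the policy and the kernel by $1+\theta g_1$, $1+\theta g_2$ and $1+\theta g_3$. The $g_i$ are bounded and centered under the corresponding law. These scores are dense in the tangent space of the time-homogeneous Markov model.

**Theorem 1** (Pathwise differentiability). *Assume (C1)–(C3) and*
$$
E_0\Big[|\rho_0(S)|^2\sum_a\frac{\omega\{\pi_0(a\mid S)\}^2}{\pi_0(a\mid S)}\Big]<\infty.\tag{5}
$$
*Then the target is pathwise differentiable, with efficient influence function $\chi_0=\phi_0-\psi_0$. If $\beta>1/2$, then (5) holds automatically and $\operatorname{Var}\chi_0\lesssim1+E_0|\rho_0(S)|^2$.*

## 5 Debiased estimation and inference

### 5.1 General form of the estimator

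Given estimates $(\pi_n,v_n,\rho_n)$, put $V_n=N(\cdot,\log\pi_n,v_n)$. Define $N^n_{\xi_a}$, $N^n_{v_a}$, $\Gamma_n$ and $\phi_n$ by substituting the estimates in (4). The estimator is
$$
\psi_n=\mathbb P_n\phi_n.
$$

**(C4)** (*Sample splitting and nuisance range*) The estimates are independent of the evaluation sample. They satisfy $\pi_n(\cdot\mid s)\in\Delta_\eta(s)$, $\pi_n\ge\zeta_n>0$, $|v_n|\lesssim1$ and $|\rho_n|\le K_n$, where $K_n\ge1$.

For cross-fitting with a fixed number of folds, the results apply fold by fold.

### 5.2 Asymptotic theory

We measure errors on observed states and their successors, using the finite measure
$$
\mu=P_S+E_0\sum_a\omega\{\pi_0(a\mid S)\}\,k_0(\cdot\mid a,S).
$$
Under VBK's density bounds, $\mu\asymp P_S$. Define
$$
\delta_n^2=\int\sum_a\Big\{(\sqrt{\pi_n}-\sqrt{\pi_0})^2+\pi_0|v_n-v_0|^2\Big\}\,d\mu,\qquad
\delta_{\rho,n}^2=E_0|\rho_n(S)-\rho_0(S)|^2.
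$$
Errors at rare actions receive little weight in $\delta_n$. The floor $\zeta_n$ enters through
$$
W_n=\frac{\omega(\zeta_n)}{\zeta_n},\qquad \Sigma_n=\sup_{\zeta_n\le x\le1}\frac{\omega(x)}{\sqrt x}.
$$

**Theorem 2** (von Mises expansion). *Under (C1)–(C4), conditionally on the nuisance estimates,*
$$
|\mathbb E_0\phi_n-\psi_0|\lesssim K_nW_n\delta_n^2+\Sigma_n\delta_n\delta_{\rho,n},\qquad
\|\phi_n\|_{L^2(\mathbb P_0)}\lesssim K_n(\Sigma_n+W_n\delta_n).
$$

**(C5)** (*Nuisance rates*) We have $K_nW_n\delta_n+\Sigma_n\delta_{\rho,n}=o_P(1)$ and $K_nW_n\delta_n^2+\Sigma_n\delta_n\delta_{\rho,n}=o_P(n^{-1/2})$.

**Theorem 3** (Asymptotic linearity and efficiency). *Under (C1)–(C5) and (5),*
$$
\psi_n-\psi_0=\frac1n\sum_{i=1}^n\chi_0(O_i)+o_P(n^{-1/2}).
$$
*Thus $\psi_n$ is efficient. The sample variance of the $\phi_n(O_i)$ is consistent for $\operatorname{Var}\chi_0$, and Wald intervals are asymptotically valid if this variance is positive.*

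*If $\beta>1/2$, the same conclusions hold along any sequence of laws satisfying the conditions with common constants, provided $\rho_0$ is uniformly bounded and the variance stays away from zero.*

Under VBK's assumptions, $\zeta_n$ and $K_n$ can be constant. Then (C5) reduces to consistency, $\delta_n=o_P(n^{-1/4})$ and $\delta_n\delta_{\rho,n}=o_P(n^{-1/2})$. Without positivity, the floor should be the square of the estimation rate.

**Corollary 1** (Choice of floor). *Assume (C1)–(C3) and $\beta>1/2$. Let $\tilde\pi_n(\cdot\mid s)$ lie in the closure of $\Delta_\eta(s)$, and let $v_n,\rho_n$ be uniformly bounded, all fitted on independent data. Suppose the error $\delta_n$ of $(\tilde\pi_n,v_n)$ is $O_P(\bar\delta_n)$ for deterministic $\bar\delta_n\in(0,1]$. Use*
$$
\pi_n=(1-J\zeta_n)\tilde\pi_n+\zeta_n,\qquad \zeta_n=\bar\delta_n^2/(2J).\tag{6}
$$
*Then Theorem 3 applies if $\omega(\bar\delta_n^2)=o(n^{-1/2})$, $\delta_{\rho,n}=o_P(1)$ and $\bar\delta_n\delta_{\rho,n}=o_P(n^{-1/2})$.*

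These rates can all be obtained from one Hellinger rate, which is the usual guarantee for sieve maximum likelihood (Wong and Shen, 1995).

**Corollary 2** (Model-based nuisances). *Assume (C1), (C2) and $\beta>1/2$. Let $\tilde{\mathbb P}_n$ be a time-homogeneous Markov law fitted on independent data, with kernel $k_n$ and with policy $\tilde\pi_n$ in the closure of $\Delta_\eta(s)$. Suppose that, relative to a common finite measure, both $\tilde{\mathbb P}_n$ and $\mathbb P_0$ have uniformly bounded transition densities, and pooled state densities bounded above and away from zero.*

*Solve (3) and the equation in (C3) under the fitted kernel and state laws, using the policy (6). If the Hellinger distance from $\tilde{\mathbb P}_n$ to $\mathbb P_0$ is $O_P(\bar\delta_n)$ and $\omega(\bar\delta_n^2)=o(n^{-1/2})$, then Theorem 3 applies.*

## 6 Applications

### 6.1 Critical shock scales for reoptimizing agents

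In Example 1, the order of the target is determined by how the intervention changes small probabilities.

**Theorem 4** (Orders of counterfactual values). *In Example 1, suppose that $p_a^\star\lesssim p_a^\alpha$ for some $\alpha>0$, uniformly over the sets in (C2). Then (C1) and (C2) hold, with order $(\alpha,\ell+1)$ if $\alpha\le1$ and order $(1,0)$ if $\alpha>1$. The hypothesis holds as follows.*

| Shocks | $\alpha^\star$ | Admissible $\alpha$ | $\alpha^\star>1/2$ exactly when |
|---|---|---|---|
| Logit | $1/\tau$ | $\alpha=\alpha^\star$ | $\tau<2$ |
| Nested logit | $\lambda/\tau$ | $\alpha=\alpha^\star$ | $\tau<2\lambda$ |
| Independent $N(0,1)$, at most $m$ actions removed | $\dfrac{m+2}{2(m+1)\tau^2}$ | any $\alpha<\alpha^\star$ | $\tau<\sqrt{\dfrac{m+2}{m+1}}$ |

Corollaries 1 and 2 therefore apply below the listed scales. For logit, the condition $\omega(\bar\delta_n^2)=o(n^{-1/2})$ is (1).

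VBK's empirical studies remove actions and leave the shocks unchanged, so $\tau=1$. This is always below the critical scale for logit and independent probit. For nested logit it is below the listed scale exactly when $\lambda>1/2$.

The status quo value has $M=\sum_a\partial_aG(r)(r_a+\gamma v_a)$. The proof of Theorem 4, with $p^\star=p$, gives it order $(1,\ell+1)$. In particular, the logit contrast with the status quo is covered by (1) with $\tau\vee1$ in place of $\tau$.

### 6.2 Optimality of the thresholds and rates

Consider the policy value in Example 1 with $g=0$ and a state-independent menu containing at least two actions. Let $m$ be the number of removed actions. Take $\mathcal S=[0,1]\cup\{\partial\}$, fix $\eta\le1/(2J)$, and fix a sufficiently large $K$.

A *pilot* is a fixed triple $(\tilde\pi,\tilde v,\tilde\rho)$ with $\tilde\pi(\cdot\mid s)\in\Delta_\eta$ and $|\tilde v|,|\tilde\rho|\le K$. Define
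$$
\mathfrak R_n(\delta)=\sup_{\text{pilot}}\ \inf_{\hat\psi}\ \sup_{\mathbb P_0}\ \mathbb E_0|\hat\psi-\psi_0|.
$$
The inner supremum is over laws with $\pi_0(\cdot\mid s)\in\Delta_\eta$ and $|\rho_0|\le K$ for which both errors of Section 5.2, computed for the pilot, are at most $\delta$.

**Theorem 5** (Minimax risk). *Let $n^{-1/2}\le\delta\le1$.*

1. *For logit shocks,*
$$
\mathfrak R_n(\delta)\asymp n^{-1/2}+\delta^2+\delta^{2\alpha^\star}\log(e/\delta).
$$
*The same holds for nested logit if some nest contains both a removed and a retained action, and another retained action lies outside that nest.*

2. *For independent standard normal shocks and every $c>0$,*
$$
n^{-1/2}+\delta^{2(\alpha^\star\wedge1)+c}\lesssim\mathfrak R_n(\delta)\lesssim n^{-1/2}+\delta^{2(\alpha^\star\wedge1)-c}.
$$

*The upper bounds are attained by $\psi_n$ with the floor (6), on any state space. The lower bounds hold even if $k_0$, $v_0$ and $\rho_0$ are known.*

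Taking $\delta=n^{-1/2}$ shows that uniform root-$n$ estimation is impossible above the critical scale, even with pilots of parametric accuracy. In part 1 it is also impossible at the critical scale. We do not settle that boundary case for probit.

## 7 Conclusion

Efficient inference on the counterfactual behavior of an optimizing agent does not require every action to be chosen often. It suffices that the counterfactual probability of a rare action be bounded by a power greater than $1/2$ of its observed probability, given state coverage and sufficiently accurate nuisance estimates. This power depends only on the shock law and the intervention, so it can be computed before seeing data. Continuous actions and unknown shock laws are not covered here.

# Supplementary Appendix

Each $h\in\{w_0,w,\omega\}$ has the following properties on $(0,1]$. The ratio $h(x)/x$ is nonincreasing and at least one. For $x\le y$ we have $h(x)\lesssim h(y)$, and $h(x)\asymp h(y)$ when $x\asymp y$. Also,
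$$
\int_0^yh(x)\frac{dx}x\lesssim h(y),\qquad h(x)\min(1,y/x)\lesssim h(y).\tag{S1}
$$
In particular, $1\le\Sigma_n\le W_n$ and $\Sigma_n^2\lesssim W_n$.

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** For nested logit, draw $A\sim p=\nabla G(u)$. Differentiation gives
$$
z^\top\nabla^2G\,z=\operatorname{Var}\{E(z_A\mid\text{nest})\}+\lambda^{-1}E\operatorname{Var}(z_A\mid\text{nest})\ge\operatorname{Var}(z_A).
$$
Taking $z=1_B$ proves (a). For $a$ in nest $j$,
$$
\log p_a=(u_a-I_j)/\lambda+I_j-G.\tag{S2}
$$
The right side has bounded first and second derivatives. Every submenu is again nested logit, so (b) holds with $\ell=0$.

For the second case we use the following theorem (Kannan et al., 1995; Bobkov, 1999). Every log-concave probability measure $Q$ with a density has a constant $h>0$ such that, for every Borel set $F$ with Euclidean $\theta$-neighborhood $F^\theta$,
$$
\liminf_{\theta\downarrow0}\frac{Q(F^\theta)-Q(F)}{\theta}\ge h\min\{Q(F),1-Q(F)\}.
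$$
Let $F$ be the event that an action in $B$ is chosen at utilities $u$. On $F^\theta$, an action in $B$ is optimal at utilities $u+2\theta1_B$. Hence $2\cdot1_B^\top\nabla^2G\,1_B\ge h\{p(B)\wedge p(B^c)\}$, which is (a).

Next, $\partial_aG_B(u)=\int_{\{x_a\ge x_b\ \forall b\in B\}}f(x-u)\,dx$. Log-concave densities decay exponentially, so we may differentiate twice under the integral. The resulting derivatives are $O[E\{1_F(1+|\varepsilon|)^\ell\}]$, where now $F$ is the event that $a$ is best in $B$. Splitting at $|\varepsilon|=C\log\{e/Q(F)\}$, with $C$ large, bounds this by $O[w_0\{Q(F)\}]$. ∎

**Proof of Lemma 2.** The matrix $\Lambda=\nabla^2G(u)$ is symmetric, with zero row sums and nonpositive off-diagonal entries. In particular, $\sum_bx_b=0$.

Consider two consecutive distinct values among the $z_b$, with gap $g>0$. Let $B$ be the set of actions above this gap. By (A1)(a),
$$
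\sum_{b\in B}x_b=\sum_{b\in B,\,c\notin B}(-\Lambda_{bc})(z_b-z_c)\ge g\,1_B^\top\Lambda1_B\gtrsim g\,p(B'),
$$
where $B'$ is the less probable of $B$ and $B^c$. Hence $g\lesssim\sum_{b\in B'}|x_b|/p(B')$.

Let $a_0$ be a most probable action. If the gap separates $a$ from $a_0$, then $B'$ contains one of them. So $p(B')\ge p_a\vee p_b$ for every $b\in B'$. Summing over at most $J-1$ gaps gives
$$
|z_a-z_{a_0}|\lesssim\sum_b\frac{|x_b|}{p_a\vee p_b}.
$$
Since $p^\top z=0$, we also have $|z_{a_0}|\le\sum_ap_a|z_a-z_{a_0}|\lesssim\sum_b|x_b|$. This proves (2).

By (2) with $x=0$, the map $u\mapsto(\nabla G(u),G(u))\in\Delta\times\mathbb R$ has an injective differential. The inverse function theorem shows that $\mathsf r$ is $C^2$.

The shocks have mean zero, so $\mathsf r_a(p)\le G\{\mathsf r(p)\}=0$. Along $p_\theta=(1-\theta)J^{-1}1_{\mathcal A}+\theta p$, (2) gives $|d\mathsf r_a(p_\theta)/d\theta|\lesssim1/p_{\theta,a}$. Integrating over $[0,1]$ gives the logarithmic bound. ∎

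## B Proofs for Section 4

**Proof of Lemma 3.** Let $p=\operatorname{softmax}\xi$, $z^b=\partial_{\xi_b}\mathsf r(p)$ and $z^{bb'}=\partial_{\xi_{b'}}z^b$. Both $\partial_{\xi_b}p_c$ and $\partial_{\xi_{b'}}\partial_{\xi_b}p_c$ are $O(p_b\wedge p_c)$.

Differentiating $\nabla G(\mathsf r)=p$ and $G(\mathsf r)=0$ gives $\Lambda z^b=\partial_{\xi_b}p$ and $p^\top z^b=0$. By (2),
$$
|z_a^b|\lesssim\sum_c\frac{p_b\wedge p_c}{p_a\vee p_c}\lesssim\min(1,p_b/p_a).\tag{S3}
$$
A second differentiation gives
$$
\Lambda z^{bb'}=\partial_{\xi_{b'}}\partial_{\xi_b}p-\nabla^3G[z^b,z^{b'},\cdot],\qquad
p^\top z^{bb'}=-(\partial_{\xi_b}p)^\top z^{b'}=O(p_b).
$$
By (A1)(b) and (S3), coordinate $c$ of $\nabla^3G[z^b,z^{b'},\cdot]$ is $O\{w_0(p_c)\}$. It is also at most a constant times $\sum_aw_0(p_a)\min(1,p_b/p_a)$, which is $O\{w_0(p_b)\}$ by (S1). Applying (2) to $z^{bb'}$ minus its $p$-mean therefore gives
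$$
|z_a^{bb'}|\lesssim p_b+\sum_c\frac{w_0(p_b\wedge p_c)}{p_a\vee p_c}.\tag{S4}
$$

Now use the chain rule. Derivatives of $N$ involving $v_b$ are $O\{w(p_b)\}$ because each $z^{b'}$ is bounded. In a derivative involving $\xi_b$, each term not containing $z^{bb'}$ is at most a constant times $w(p_a)|z_a^b|$ for some $a$. This is $O\{w(p_b)\}$ by (S1) and (S3).

The remaining term is $\sum_a(\partial_{r_a}M)z_a^{bb'}$. With $y=p_b\wedge p_c\le p_a\vee p_c$,
$$
\frac{w(p_a)}{p_a\vee p_c}\,w_0(y)\lesssim\frac{w(y)}y\,w_0(y)=\omega(y)\lesssim\omega(p_b).
$$
By (S4), this term is $O\{\omega(p_b)\}$. ∎

**Proof of Theorem 1.** Along a submodel, $V_\theta$ is the fixed point of
$$
V\longmapsto N\big[\cdot,\ \log\pi_0+\log(1+\theta g_2),\ \mathcal P\{(1+\theta g_3)V\}\big].
$$
For small $\theta$ the policy lies in $\Delta_{\eta/2}(s)$. By Lemma 3, $N$ has bounded first and second derivatives there. The map is therefore continuously differentiable in $(\theta,V)$ in supremum norm. The implicit function theorem gives
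$$
(I-\mathcal L)\dot V=\sum_a\big\{N^0_{\xi_a}g_2(a,\cdot)+N^0_{v_a}\mathcal P(g_3V_0)(a,\cdot)\big\}.
$$
The right side equals $E_0\{\Gamma_0(g_2+g_3)\mid S=\cdot\}$. By (C3), the derivative of the target is
$$
\mathbb E_0\{V_{0,d}(S_0)g_1(S_0)\}+E_0\{\rho_0^\top\Gamma_0\,(g_2+g_3)\}.\tag{S5}
$$

Adding a constant to $\xi$ leaves $N$ unchanged, so $\sum_aN_{\xi_a}=0$. Thus the first part of $\Gamma_0$ is centered given $S$, and the second is centered given $(A,S)$. Each part is $O[\omega\{\pi_0(A\mid S)\}/\pi_0(A\mid S)]$. By (5), each is square-integrable after multiplication by $\rho_0$.

It follows that $\chi_0$ lies in the tangent space. Terms at different times are orthogonal martingale differences. Hence (S5) is the inner product of $\chi_0$ with the score $g_1(S_0)+\sum_t(g_2+g_3)(Z_t)$, and $\chi_0$ is the canonical gradient.

If $\beta>1/2$, then $\omega(x)^2/x$ is bounded, which gives the last claim. ∎

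## C Proofs for Section 5

We drop the index $n$ from $W_n$ and $\Sigma_n$. At a state $s$, write
$$
p=\pi_0(\cdot\mid s),\qquad q=\pi_n(\cdot\mid s),\qquad z_a=(v_n-v_0)(a,s),\qquad e=V_n-V_0,
$$
$$
D^2=\sum_a\{(\sqrt{p_a}-\sqrt{q_a})^2+p_a|z_a|^2\},
$$
so that $\int D^2d\mu=\delta_n^2$. Also put
$$
U=\sum_a\Big\{\Big(\frac{p_a}{q_a}-1\Big)N^n_{\xi_a}-\frac{p_a}{q_a}N^n_{v_a}z_a\Big\},\qquad
Q_a=\frac{p_a}{q_a}N^n_{v_a}-N^0_{v_a}.
$$

**Lemma S1** (Pointwise expansion). *At every state,*
$$
|e|+|\nabla N^n-\nabla N^0|\lesssim\Sigma D,\qquad
|U+e|\lesssim WD^2,\qquad
|Q_a|\lesssim\sqrt{W\omega(p_a)}\,D+WD^2.
$$

*Proof.* The three left sides are always $O(1)$, $O(W)$ and $O(W)$. We may therefore assume $D\le\eta/4$.

Call $a$ *near* if $1/2\le p_a/q_a\le2$, and *far* otherwise. Let $\bar p_a=p_a\vee q_a\ge\zeta_n$. Set $h_a=|\log(p_a/q_a)|+|z_a|$ for near actions and $h_a=1$ for far actions. In both cases $\bar p_ah_a^2\lesssim D^2$. Hence
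$$
\sum_a\omega(\bar p_a)h_a\lesssim\Sigma D,\qquad\sum_a\omega(\bar p_a)h_a^2\lesssim WD^2.\tag{S6}
$$

Join $(\log q,v_n)$ to $(\log p,v_0)$ by two line segments. The first moves the blocks $(\xi_a,v_a)$ of the near actions, and the second moves those of the far actions.

Along this path, $e^{\xi_a}$ lies between $p_a$ and $q_a$. The total variation distance between $p$ and $q$ is at most $D$. Thus $\sum_ae^{\xi_a}\in[1-D,1+D]$, and each listed group has unnormalized mass at least $\eta-D$. So $\operatorname{softmax}\xi\in\Delta_{\eta/2}(s)$, and Lemma 3 bounds the derivatives involving block $a$ by $O\{\omega(e^{\xi_a})\}$.

The movement of block $a$ changes $N$ and $\nabla N$ by $O\{\omega(\bar p_a)h_a\}$. This is immediate for a near action. For a far action, (S1) bounds the change by a constant times
$$
\int_0^{\bar p_a}\omega(x)\frac{dx}x+\omega(\bar p_a)|z_a|\lesssim\omega(\bar p_a).
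$$
With (S6), this proves the first claim. It also shows that the second segment changes $N$ and $\nabla N$ by $O(WD^2)$.

On the first segment, the Hessian block $(a,b)$ is $O[\{\omega(\bar p_a)\omega(\bar p_b)\}^{1/2}]$. Taylor's theorem and (S6) give
$$
-e=\sum_{a\text{ near}}\{N^n_{\xi_a}\log(p_a/q_a)-N^n_{v_a}z_a\}+O(WD^2).
$$
Each summand differs from the corresponding term of $U$ by $O\{\omega(\bar p_a)h_a^2\}$. Each far term of $U$ is $O\{\bar p_a\omega(q_a)/q_a\}=O(WD^2)$. This proves the second claim.

For far $a$, we have $|Q_a|\lesssim W\bar p_a\lesssim WD^2$. For near $a$, write $Q_a=(p_a/q_a-1)N^n_{v_a}+(N^n_{v_a}-N^0_{v_a})$. The bounds on the two segments give
$$
|Q_a|\lesssim\sqrt{\omega(p_a)}\sum_{b\text{ near}}\sqrt{\omega(\bar p_b)}\,h_b+WD^2.
$$
The third claim follows from (S6). ∎

**Proof of Theorem 2.** We have $\sum_aN^n_{\xi_a}=0$ and $\mathcal PV_n-v_n=\mathcal Pe-z$. Therefore
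$$
E_0(\Gamma_n\mid S)=-(I-\mathcal L)e+R,\qquad R=U+e+\sum_aQ_a\mathcal Pe(a,\cdot).
$$
Applying (C3) to $f=e$ gives the identity
$$
\mathbb E_0\phi_n-\psi_0=E_0\{(\rho_0-\rho_n)^\top(I-\mathcal L)e\}+E_0(\rho_n^\top R).\tag{S7}
$$

Let $X=\sum_a\omega(p_a)\,\mathcal P|e|^2(a,\cdot)$. By the definition of $\mu$ and Lemma S1,
$$
E_0(|e|^2+X)(S)=\int|e|^2d\mu\lesssim\Sigma^2\delta_n^2.
$$
Since $|\mathcal Le|^2\lesssim X$, the first term of (S7) is $O(\Sigma\delta_n\delta_{\rho,n})$. Since $e$ is bounded, Lemma S1 and $2xy\le x^2+y^2$ give $|R|\lesssim WD^2+X$. As $\Sigma^2\lesssim W$, the second term is $O(K_nW\delta_n^2)$.

For the second bound, let $F_n=\{p_A\le2q_A\}$, with $p$ and $q$ evaluated at $S$. If $p_a>2q_a$, then $p_a\lesssim D^2$. Hence
$$
|\Gamma_n|\lesssim\frac{\omega(q_A)}{q_A}\le W,\qquad P_0(F_n^c)\lesssim\delta_n^2,\qquad E_0(|\Gamma_n|^21_{F_n}\mid S)\lesssim\Sigma^2.\tag{S8}
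$$
Thus $\|\Gamma_n\|_{L^2(P_0)}\lesssim\Sigma+W\delta_n$. Jensen's inequality for the average over $t$ completes the proof. ∎

**Proof of Theorem 3.** We first show that $\|\phi_n-\phi_0\|_{L^2(\mathbb P_0)}=o_P(1)$. The initial-state term has norm $O(\Sigma\delta_n)$. For the transition term, write
$$
\rho_n^\top\Gamma_n-\rho_0^\top\Gamma_0=\rho_n^\top\Gamma_n1_{F_n^c}+(\rho_n-\rho_0)^\top\Gamma_n1_{F_n}+\rho_0^\top(\Gamma_n1_{F_n}-\Gamma_0).
$$
By (S8), the first two terms have norms $O(K_nW\delta_n)$ and $O(\Sigma\delta_{\rho,n})$.

The third term is dominated by a constant times $Y=|\rho_0(S)|\,\omega(p_A)/p_A$, and $Y\in L^2(P_0)$ by (5). It also tends to zero in probability. Indeed, $P_0(F_n^c)\lesssim\delta_n^2$, and $P_0(p_A\le x)\le Jx$ for all $x$. Each of
$$
q_A-p_A,\qquad z_A,\qquad e(S'),\qquad(\nabla N^n-\nabla N^0)(S)
$$
has $L^2(P_0)$ norm $O(\Sigma\delta_n)=o_P(1)$. For $e(S')$ we use that the law of $S'$ is at most $\mu$. Dominated convergence proves the claim.

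Now decompose
$$
\psi_n-\psi_0=\mathbb P_n\chi_0+(\mathbb P_n-\mathbb P_0)(\phi_n-\phi_0)+(\mathbb E_0\phi_n-\psi_0).
$$
The second term is $o_P(n^{-1/2})$ by the conditional Chebyshev inequality. The third is $o_P(n^{-1/2})$ by Theorem 2 and (C5). The conditional Markov inequality gives $\mathbb P_n(\phi_n-\phi_0)^2=o_P(1)$, so the sample variance is consistent.

Finally, suppose $\beta>1/2$ and $\rho_0$ is bounded. For small $c>0$,
$$
E_0Y^{2+c}\lesssim\sup_{0<x\le1}\omega(x)^{2+c}/x^{1+c}<\infty.
$$
Uniform integrability then replaces domination, and Lyapunov's theorem applies along sequences of laws. ∎

**Proof of Corollary 1.** The policy (6) lies in $\Delta_{\eta/2}(s)$ and satisfies $\sum_a(\sqrt{\pi_n}-\sqrt{\tilde\pi_n})^2\le2J\zeta_n$. Hence its error is also $\delta_n=O_P(\bar\delta_n)$, and $W\asymp\omega(\bar\delta_n^2)/\bar\delta_n^2$. Since $\beta>1/2$ and $\bar\delta_n\to0$, we have $\Sigma\lesssim1$ and $W\bar\delta_n\to0$. These facts give (C5). ∎

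**Proof of Corollary 2.** We show that $\delta_n+\delta_{\rho,n}=O_P(\bar\delta_n)$. Norms refer to the reference measure, which is comparable to both $P_S$ and $\mu$.

Pooling and marginalizing do not increase Hellinger distance. The expected squared Hellinger distance between conditional laws is at most four times the squared distance between the joint laws. With the density bounds, it follows that each of the following is $O_P(\bar\delta_n)$:

- the $L^2$ errors of the initial and pooled state densities;
- the integrated Hellinger error of $\pi_n$;
- the quantity $\{\int\sum_a\pi_0\int(k_n-k_0)^2\}^{1/2}$.

Let $\mathcal P_n$ be the fitted transition operator. The fitted solution $V_n$ is uniformly bounded. Put $v'=v_0+(\mathcal P_n-\mathcal P)V_n$, so that $v_n=v'+\mathcal Pe$. Let $D'$ be $D$ with $v'$ in place of $v_n$. Then $\|D'\|_2=O_P(\bar\delta_n)$. Lemma S1, (C1) and $\Sigma\lesssim1$ give
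$$
|e_j|\le CD'+\bar\gamma\|\mathcal Pe_j\|_\infty+C\sum_{i<j}\|\mathcal Pe_i\|_\infty.
$$
Apply $\mathcal P$, use $\|\mathcal PD'\|_\infty\lesssim\|D'\|_2$, and induct on $j$. This gives $\|\mathcal Pe\|_\infty=O_P(\bar\delta_n)$, and hence $\delta_n=O_P(\bar\delta_n)$.

Let $\mathcal L_n=\sum_aN^n_{v_a}\mathcal P_n(a,\cdot)$. By the argument after (C3), $(I-\mathcal L_n)^{-1}$ and $(I-\mathcal L)^{-1}$ are uniformly bounded on $L^1$ and $L^2$. The Hilbert–Schmidt bound, Lemma S1 and $\omega(x)^2\lesssim x$ give
$$
\|\mathcal L_n-\mathcal L\|_{2\to2}^2\lesssim\int|\nabla N^n-\nabla N^0|^2+\int\sum_a\omega(\pi_0)^2\int(k_n-k_0)^2=O_P(\bar\delta_n^2).
$$

The weight $\rho_0$ is obtained by placing the initial density in coordinate $d$, applying the adjoint of $(I-\mathcal L)^{-1}$, and dividing by the pooled density. The weight $\rho_n$ is the fitted counterpart. It is therefore uniformly bounded, and the resolvent identity gives $\delta_{\rho,n}=O_P(\bar\delta_n)$. Since $\bar\delta_n^2\le\omega(\bar\delta_n^2)$, Corollary 1 applies. ∎

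## D Proofs for Section 6

**Proof of Theorem 4.** Condition (C1) holds because $\partial M_j/\partial v_{a,j}=\gamma p_a^\star$.

Some retained action has probability at least $\eta/J$. By Lemma 2, $-C\le\max_{a\in\mathcal A^\star}r_a\le0$, so $M_1=G^\star(u)$ is bounded. Also $p_a^\star|r_a|\lesssim p_a^\alpha\log(e/p_a)\lesssim1$, so $M_2$ is bounded.

By (A1)(b), every derivative of $G^\star$ of order at most three involving $u_a$ is $O\{p_a^\alpha\log^\ell(e/p_a)\}$. A first or second derivative of $M$ involving block $a$ is a finite sum of terms of two kinds:

- such a derivative of $G^\star$, times a bounded factor;
- $r_c$ times a derivative of $G^\star$ involving both $u_a$ and $u_c$, times a constant.

With $y=p_a\wedge p_c$, Lemma 2 bounds a term of the second kind by $O\{y^\alpha\log^{\ell+1}(e/y)\}$. Thus all terms are $O\{p_a^\alpha\log^{\ell+1}(e/p_a)\}$. This is $O(p_a)$ if $\alpha>1$, which proves the stated orders.

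*Logit and nested logit.* Since $u_a\le I_j\le G$, (S2) gives $(u_a-G)/\lambda\le\log\partial_aG\le u_a-G$. The same holds on every submenu. Hence $p_a\ge e^{r_a/\lambda}$, and
$$
p_a^\star\le e^{\{u_a-G^\star(u)\}/\tau}\lesssim e^{r_a/\tau}\le p_a^{\lambda/\tau}.
$$

*Probit.* Fix a retained action $a$. Let $d_B(u)$ be the Euclidean distance from $u$ to the convex cone $\mathcal K_B=\{x:x_a\ge x_b\text{ for all }b\in B\}$. It is 1-Lipschitz, and
$$
d_B(u)^2=\min_{y\ge0}\Big\{y^2+\sum_{b\in B\setminus\{a\}}(u_b-u_a-y)_+^2\Big\}.\tag{S9}
$$
We have
$$
p_a^\star\le\exp\{-d_{\mathcal A^\star}(u)^2/(2\tau^2)\},\qquad p_a\gtrsim\exp\{-(d_{\mathcal A}(r)+1)^2/2\}.\tag{S10}
$$
The first bound uses a supporting half-space. For the second, translate the intersection of $\mathcal K_{\mathcal A}$ with the unit ball by the point of the cone nearest to $r$. The resulting set lies in the cone and has fixed positive volume.

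Obtain $r'$ from $r$ by raising the largest retained coordinate, say that of $b_0$, to zero. Then $b_0$ maximizes $r'$ over all actions, and $r$, $r'$ and $u$ are within bounded distance of each other. Put $\theta=(m+1)/(m+2)$. We claim that
$$
d_{\mathcal A}(r')^2\le2\theta\,d_{\mathcal A^\star}(r')^2.\tag{S11}
$$

If $a=b_0$, both sides vanish. Otherwise let $x=r'_{b_0}-r'_a$, and let $y\in[0,x]$ attain (S9) for $\mathcal A^\star$. Use $y'=y\vee\theta x$ in (S9) for $\mathcal A$. The terms of retained actions other than $b_0$ do not increase. The action $b_0$ and each removed action contribute at most $(x-y')^2$. Since $2\theta\ge1$, it suffices to check that
$$
y'^2+(m+1)(x-y')^2\le2\theta\{y^2+(x-y)^2\}.
$$
If $y\le\theta x$, the left side is $\theta x^2$, and $y^2+(x-y)^2\ge x^2/2$. If $y>\theta x$, the inequality reduces to $m(m+1)(x-y)^2\le my^2$, which holds because $(m+1)(x-y)\le y$. This proves (S11).

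Combining (S10) and (S11) gives $\sqrt{\log(1/p_a^\star)}\ge\sqrt{\alpha^\star\log(1/p_a)}-C$. Hence $p_a^\star\lesssim p_a^\alpha$ for every $\alpha<\alpha^\star$. ∎

**Proof of Theorem 5.**

*Upper bounds.* Use (6) with $\bar\delta_n=\delta$. Then $\delta_n\lesssim\delta$, $W\asymp\omega(\delta^2)/\delta^2$ and $\Sigma\lesssim1+W\delta$. By Theorem 2 and $\delta\ge n^{-1/2}$, the risk is at most a constant times
$$
W\delta^2+n^{-1/2}(1+W\delta)\lesssim n^{-1/2}+\omega(\delta^2).
$$
Theorem 4 supplies $\omega$ in each case.

*A submodel.* Let $S_0$ be uniform on $[0,1]$ with probability $1/2$, and equal to $\partial$ otherwise. Let every transition lead to $\partial$, and fix the policy there.

Continuation values are then equal across actions, and $\mathcal Lf=\gamma f(\partial)$. Consequently $v_0$ and $\rho_0$ are bounded and do not depend on the policy on $[0,1]$. We use these values, and the true policy at $\partial$, in the pilot. The target is
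$$
\psi_0=\text{const}+\frac12\int_0^1F\{\pi_0(\cdot\mid s)\}\,ds,\qquad
F\{\nabla G(u)\}=\sum_a\partial_aG^\star(u)\,u_a-G(u).
$$
The function $F$ is bounded and $C^2$ on $\Delta_\eta$. Below, a utility of $-\infty$ denotes a limit. The corresponding summand vanishes because $p_a^\star|r_a|\lesssim p_a^\alpha\log(e/p_a)$.

Write $H^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$. Suppose $\Pi$ and $\Pi'$ are finitely supported laws on $\Delta_\eta$ with equal means. Suppose also that, for some $\tilde p\in\Delta_\eta$, both give $H^2(\cdot,\tilde p)$ expectation at most $\delta^2$. We claim that
$$
\mathfrak R_n(\delta)\ge|\Pi F-\Pi'F|/4.\tag{S12}
$$
Take $\tilde p$ as the pilot policy on $[0,1]$. Divide $[0,1]$ into $L$ equal cells, and draw their policies independently from $\Pi$ or from $\Pi'$. When no two initial states share a cell, the data have the same conditional law under both priors. This event has probability tending to one as $L\to\infty$. By the law of large numbers, the pilot error is at most $\delta$ with probability tending to one. The targets converge to two constants that differ by $|\Pi F-\Pi'F|/2$. The triangle inequality gives (S12).

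*The terms $n^{-1/2}$ and $\delta^2$.* Give finite utility to only two retained actions. Then $F$ tends to zero as either action becomes certain, and it is negative when their utilities are equal. So $F$ is not affine. There are therefore an interior point $p$ and a tangent direction $x$ in which both its first and second derivatives are nonzero.

Let $c>0$ be small. Le Cam's two-point bound for the constant policies $p$ and $p+cn^{-1/2}x$ gives $\mathfrak R_n(\delta)\gtrsim n^{-1/2}$. In (S12), take $\Pi$ concentrated at $p$ and $\Pi'$ uniform on $p\pm c\delta x$. This gives $\mathfrak R_n(\delta)\gtrsim\delta^2$.

*The boundary term.* We use a contamination construction, as in Chen et al. (2018). Let $t=\delta^2/(5J)$ and $\vartheta=2Jt$. Take any $p,p'\in\Delta_\eta$ with $\|p-p'\|_1\le t$. Let $q$ be the uniform probability vector, and put
$$
q'=q+\frac{1-\vartheta}{\vartheta}(p-p').
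$$
The entries of $q'$ are at least $1/(2J)$. Let $\Pi$ put masses $(1-\vartheta,\vartheta)$ on $(p,q)$, and let $\Pi'$ put the same masses on $(p',q')$. Their means agree, and each has expected $H^2(\cdot,p)$ at most $t+2\vartheta\le\delta^2$.

By (S12), $4\mathfrak R_n(\delta)\ge\frac35|F(p)-F(p')|-C\delta^2$. Together with $\mathfrak R_n(\delta)\gtrsim\delta^2$, this yields
$$
\mathfrak R_n(\delta)\gtrsim|F(p)-F(p')|.\tag{S13}
$$

It remains to choose $p$ and $p'$, and we may assume that $\delta$ is small. Pick retained actions $a\ne b_0$ and a set $B$ of removed actions. Give utility $0$ to $B\cup\{b_0\}$, utility $-x$ to $a$, and utility $-\infty$ to the rest. Let $p$ be the resulting choice probabilities, and let $p'$ be their limit as $x\to\infty$. The probabilities of actions other than $a$ increase with $x$, and $G$ decreases. Hence
$$
\|p-p'\|_1=2p_a,\qquad F(p')-F(p)\ge x\,p_a^\star.
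$$
We choose the actions as follows. In each case $p_{b_0}\ge1/J>\eta$.

- **Logit.** Take $B=\varnothing$. Then $p_a\asymp e^{-x}$ and $p_a^\star\asymp e^{-x/\tau}$.
- **Nested logit.** Let $B$ consist of one removed action in the nest of $a$, and take $b_0$ outside that nest. Then $p_a\asymp e^{-x/\lambda}$ and $p_a^\star\asymp e^{-x/\tau}$.
- **Probit.** Let $B$ contain all $m$ removed actions. By (S9) and the half-space bound, $p_a\le\exp[-(m+1)x^2/\{2(m+2)\}]$. Also $p_a^\star=P\{N(0,2\tau^2)>x\}=\exp\{-(1+o(1))x^2/(4\tau^2)\}$.

Choose $x$ so that the upper bound on $p_a$ equals $t/3$. In the first two cases, $xp_a^\star\gtrsim\delta^{2\alpha^\star}\log(e/\delta)$. In the third, $xp_a^\star=\delta^{2\alpha^\star+o(1)}$. Substitution in (S13) completes the proof. ∎
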